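# A Cube-Root Law for Acquisition-Tilted Search: Minimax Regret with Adaptive Reservoirs

Claude

*Autonomous unpublished manuscript*

## Abstract

Discovery systems built on generative models draw each experiment from a proposal distribution, or *reservoir*, tilted by the factor $\exp(\eta a_t)$ for an acquisition function $a_t$. The reservoir depends on all earlier results. For the Large Discovery Model (LDM) of Yu et al. (2026), the cost of learning the reward over $T$ rounds is bounded by $\tilde O(\gamma_T\sqrt T)$, where $\gamma_T$ is the maximum information gain. We show that the same sampling rule, with a suitable acquisition function, achieves
$$\tilde O\big(\min\{\gamma_T\sqrt T,\ \gamma_T(\eta T)^{1/3},\ \eta\gamma_T^2\}\big)$$
for every bounded kernel and arbitrary history-dependent reservoirs. The cube-root upper bound is new and is the smallest of the three whenever $\eta^2<T<\eta^2\gamma_T^3$. For the linear kernel, we prove a lower bound that matches all three terms up to logarithms. This also determines the minimax KL-regularised regret of linear bandits with adaptively chosen reference policies.

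## 1 Introduction

Generative models can propose molecules, proteins and programs from spaces too large to enumerate, and a statistical surrogate can decide which proposals deserve an experiment. The LDM combines the two. At round $t$, a language model reads the history and supplies a reservoir $p_t$, and the next design is drawn from $\pi_t\propto p_t e^{\eta a_t}$. For the upper confidence bound (UCB) acquisition, Theorem 1 of Yu et al. (2026) states that, with high probability,
$$\frac1T\sum_{t=1}^T\mathrm{Reg}_t\le\frac LT\sum_{t=1}^T(r_t^{\rm cov})^\chi+2\sqrt{\frac{C_\lambda\beta_T\gamma_T}{T}}+\frac1T\sum_{t=1}^T\Big[\zeta_t+\frac1\eta\log\frac1{\rho_t\kappa_t^{\rm UCB}(\zeta_t)}\Big].\tag{1}$$
Here $r_t^{\rm cov}$ is the distance from the reservoir's support to the optimum, $\kappa_t^{\rm UCB}(\zeta_t)$ is the reservoir mass within $\zeta_t$ of the best UCB value, and the $\rho_t$ are failure probabilities.

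The middle term is the cost of learning the reward. Under standard kernel assumptions, the confidence parameter $\beta_T$ has order $\gamma_T$, so the cumulative cost is $\gamma_T\sqrt T$. Two existing results bear on it. The analysis of Zhao et al. (2025) replaces it by $\eta\gamma_T^2$, which is smaller at long horizons. Jin (2026) determines the minimax regret of linear bandits on adaptively chosen finite menus. That upper bound depends on the menu size, and gives no gain for reservoirs with exponentially large or infinite support.

We close the gap between these results. The table gives the cumulative learning cost for the linear kernel in dimension $d$, omitting logarithms and the size conditions of the lower bounds.

| Horizon | Upper bound from earlier analyses | Lower bound implied by Jin (2026) | This paper, upper and lower |
|---|---|---|---|
| $T\le\eta^2$ | $d\sqrt T$ | $d\sqrt T$ | $d\sqrt T$ |
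| $\eta^2\le T\le\eta^2d^3$ | $\min\{d\sqrt T,\eta d^2\}$ | $\min\{d(\eta T)^{1/3},\eta d^{3/2}\}$ | $d(\eta T)^{1/3}$ |
| $T\ge\eta^2d^3$ | $\eta d^2$ | $\eta d^{3/2}$ | $\eta d^2$ |

We make three contributions. First, we construct a randomised acquisition with learning cost $\tilde O(\gamma_T(\eta T)^{1/3})$. This improves the better of the earlier bounds by a factor of up to $\gamma_T^{1/3}$. Second, we prove the matching lower bound, raising the earlier one by a factor of up to $\sqrt d$. Third, we remove the terms $\eta^{-1}\log(1/\rho_t)$, whose average in (1) is at least $\eta^{-1}\log T$.

§2 describes the setting and §3 the algorithm. §4 states the results and §5 discusses related work. The proofs are in Appendix B.

## 2 Search with an Adaptive Reservoir

Let $\mathcal X$ be a standard Borel space of designs, $R$ an unknown reward with maximiser $x^\star$, and $\eta>0$ the tilt strength. At each round $t=1,\dots,T$:

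1. The learner receives a probability measure $p_t$ on $\mathcal X$, with support $A_t$.
2. It selects $x_t\in A_t$ and observes $r_t=R(x_t)+\epsilon_t$.

The reservoir may depend on the entire past, on its own randomness, and on $R$, since a generative model may have prior knowledge of the objective. The learner does not know the rule that produces it. Finite-pool LDM is the case in which $p_t$ is the empirical measure of the pool.

Let $\mathcal F_t$ contain everything up to the announcement of $p_t$. Write $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$, let $\pi_t$ be the conditional law of $x_t$, and abbreviate $\int f\,d\pi$ to $\pi(f)$.

An LDM that knew the reward would sample from
$$d\pi_t^\star=e^{\eta(R-F_t)}dp_t,\qquad F_t=\eta^{-1}\log p_t(e^{\eta R}).$$
Expanding the logarithm of this density shows that, for every distribution $\pi$,
$$\pi(R)-\eta^{-1}\mathrm{KL}(\pi\|p_t)=F_t-\eta^{-1}\mathrm{KL}(\pi\|\pi_t^\star).\tag{2}$$
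The left side is the LDM's variational objective evaluated at the true reward. The regret in this objective, the *KL-regularised regret*, is therefore
$$\mathcal K_T=\frac1\eta\sum_{t=1}^T\mathrm{KL}(\pi_t\|\pi_t^\star).$$

## 3 The Algorithm

### 3.1 Surrogate and Randomised Acquisition

Let $k$ be a measurable kernel with separable reproducing kernel Hilbert space $\mathcal H$, and put $\varphi(x)=k(x,\cdot)$. For a regulariser $\lambda\ge1$, define
$$V_t=\lambda\,\mathrm{Id}+\sum_{i<t}\varphi(x_i)\otimes\varphi(x_i),\qquad \mu_t=V_t^{-1}\sum_{i<t}r_i\varphi(x_i),\qquad s_t(x)=\|\varphi(x)\|_{V_t^{-1}}.$$
The Gaussian process posterior has mean $\mu_t$ and variance $\sigma_t^2=\lambda s_t^2$.

Let $T\ge2$ and $H=1+\lceil\log_2T\rceil$. Let $\mathcal I$ consist of a symbol $\circ$ and all dyadic intervals $(i2^j,(i+1)2^j]\subseteq(0,T-1]$ with integers $i,j\ge0$. Let $\mathcal I_t$ consist of $\circ$ and the intervals in the binary decomposition of $(0,t-1]$, so that $|\mathcal I_t|\le H$. Put $V_\circ=\lambda\,\mathrm{Id}$ and $V_{(a,b]}=V_{b+1}$.

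A *seed* is an array $\omega=(\omega_{I,n})_{I\in\mathcal I,n\ge1}$. Under the prior $Q$, its entries are independent standard Gaussians. Fix an orthonormal basis $(e_n)$ of $\mathcal H$, and write $\omega_I(f)=\sum_n\omega_{I,n}\langle f,e_n\rangle$, with value zero if the series diverges. Each seed defines an acquisition function and its LDM policy:
$$a_t^\omega(x)=\mu_t(x)+\sqrt\tau\sum_{I\in\mathcal I_t}\omega_I\big(V_I^{1/2}V_t^{-1}\varphi(x)\big),\qquad d\pi_t^\omega\propto e^{\eta a_t^\omega}dp_t.\tag{3}$$
By Fubini's theorem, $a_t^\omega$ has all exponential moments under $p_t$ for $Q$-almost every seed. On the remaining null set, take $\pi_t^\omega=p_t$.

The dyadic structure allows one shift of the seed, with small relative entropy, to cancel the surrogate's error at all rounds. The algorithm competes with that shift by reweighting the seeds.

### 3.2 Learning the Seed

**Algorithm 1.** The inputs are a variance $\tau>0$, a learning rate $\alpha>0$ and a norm bound $B\ge1$. Set $L_0\equiv0$. At round $t$:

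1. Receive $p_t$ and define
$$h_t(\omega)=2\eta\tau H\,\pi_t^\omega(s_t^2)-\eta^{-1}\mathrm{KL}(\pi_t^\omega\|p_t),\qquad dQ_t\propto e^{L_{t-1}+\alpha h_t}dQ.$$
2. Draw $\omega_t\sim Q_t$ and then $x_t\sim\pi_t^{\omega_t}$. Thus $\pi_t=\int\pi_t^\omega\,dQ_t(\omega)$.
3. Observe $r_t$. With $\Sigma_t=\pi_t(\varphi\otimes\varphi)+T^{-1}\mathrm{Id}$, set
$$z_t(\omega)=\mathrm{clip}_{[-1,1]}\Big(\alpha r_t\big\langle\pi_t^\omega(\varphi),\Sigma_t^{-1}\varphi(x_t)\big\rangle\Big),\qquad v_t(\omega)=\min\Big\{1,\,2\alpha^2B^2\|\pi_t^\omega(\varphi)\|^2_{\Sigma_t^{-1}}\Big\}.$$
4. Update $L_t=L_{t-1}+\alpha h_t+z_t+3v_t$.

## 4 Theoretical Analyses

**Reservoir gap and learning cost.** The instantaneous regret splits as
$$\mathrm{Reg}_t=R(x^\star)-R(x_t)=\underbrace{R(x^\star)-F_t}_{g_t}+\big(F_t-R(x_t)\big).$$
The *reservoir gap* $g_t$ depends only on the reservoir, the reward and $\eta$. It replaces the first and third terms of (1).

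To compare them, let $R^\star_{t,A}=\sup_{A_t}R$ and $\kappa_t(\zeta)=p_t\{R\ge R^\star_{t,A}-\zeta\}$. Restricting the integral in $F_t$ to this set gives
$$g_t\le\big(R(x^\star)-R^\star_{t,A}\big)+\zeta_t+\frac1\eta\log\frac1{\kappa_t(\zeta_t)}.\tag{4}$$
The first term is the discovery gap. It is at most $L(r_t^{\rm cov})^\chi$ under the Hölder condition $R(x^\star)-R(x)\le L\,\mathrm d(x,x^\star)^\chi$ used for (1).

Our $\kappa_t$ measures true rewards, whereas $\kappa_t^{\rm UCB}$ measures UCB values. For a calibrated UCB acquisition, however, $a_t\ge R$, and Jensen's inequality gives $F_t\ge\eta^{-1}\log p_t(e^{\eta a_t})-\pi_t(a_t-R)$. So (4) also holds with $\kappa_t^{\rm UCB}$, after adding $2\sqrt{\beta_t}\,\pi_t(\sigma_t)$. By (5) below, these additions average to the order of the middle term of (1). Passing to $g_t$ therefore loses nothing in order.

**Assumption 1 (Kernel model).** We have $k(x,x)\le1$, $R\in\mathcal H$ and $\|R\|\le B$, where $B\ge1$. The noise satisfies $\mathbb E[e^{u\epsilon_t}\mid\mathcal F_t,x_t]\le e^{u^2/2}$ for all real $u$.

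These are the standard conditions that Yu et al. give for their calibration assumption, with zero prior mean. Let $\gamma_T(\lambda)$ be the supremum of $\frac12\log\det(\mathrm{Id}+\lambda^{-1}\mathbf K)$ over kernel matrices $\mathbf K$ of $T$ points, with repetitions allowed. For $\delta\in(0,1)$, put
$$\iota=\log(8H/\delta),\qquad\Gamma=\gamma_T(\lambda)+\iota,\qquad\Lambda=\lambda B^2+\Gamma,\qquad D=\gamma_T(1)+1,$$
$$\Phi=\big(B^2H^2\iota\cdot\eta\Lambda\Gamma DT\big)^{1/3},\qquad\Psi=\min\big\{\sqrt{\Lambda\Gamma T},\ \Phi,\ \eta\Lambda\Gamma\big\}.$$
The notation $\tilde O$ hides logarithms and powers of $B$. The middle term of (1) corresponds to $\sqrt{\Lambda\Gamma/T}$. With $\lambda=1$ and $\gamma_T=\gamma_T(1)\ge1$, the quantity $\Psi$ is the rate in the abstract.

The next lemma bounds the effect of Gaussian perturbations without counting candidates.

**Lemma 1 (Gaussian tilts).** *Let $\pi$ be a probability measure and $U$ a jointly measurable centred Gaussian field with $\operatorname{Var}U(x)\le S(x)$, where $S$ is bounded and measurable. If $d\pi^U\propto e^Ud\pi$, then*
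$$\mathbb E\,\mathrm{KL}(\pi^U\|\pi)\le2\,\mathbb E\,\pi^U(S).$$

We choose the acquisition before the first round, using the first case that applies:

- **(a)** If $\Psi<\Phi$, use the UCB acquisition $a_t=\mu_t+\sqrt{3\Lambda}\,s_t$.
- **(b)** If $\Phi>BT$, use $a_t\equiv0$.
- **(c)** Otherwise, run Algorithm 1 with $\tau=\Phi/(\eta H\Gamma)$ and $\alpha=\Phi/(B^2DT)$.

**Theorem 1 (Cube-root regret bound).** *Suppose that Assumption 1 holds. For every reservoir rule, with probability at least $1-\delta$, we have $\mathcal K_T\le350\,\Psi$ and*
$$\boxed{\frac1T\sum_{t=1}^T\mathrm{Reg}_t\le\underbrace{\frac1T\sum_{t=1}^Tg_t}_{\text{reservoir gap}}+\underbrace{\frac{700\,\Psi}{T}}_{\text{learning cost}}+\underbrace{\frac{4(B+\eta^{-1})\iota}{T}}_{\text{sampling fluctuation}}.}$$

**Corollary 1 (Tuned tilt and simple regret).** *Suppose also that the Hölder condition holds. Fix $\ell\ge1/T$ and take $\eta=\ell^{3/4}T^{1/2}(B^2H^2\iota\Lambda\Gamma D)^{-1/4}$. On the event of Theorem 1, whenever $T^{-1}\sum_t\log(1/\kappa_t(\zeta_t))\le\ell$,*
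$$\min_{t\le T}\mathrm{Reg}_t\le\frac1T\sum_{t=1}^T\mathrm{Reg}_t\le\frac1T\sum_{t=1}^T\big[L(r_t^{\rm cov})^\chi+\zeta_t\big]+\tilde O\Big(\frac{(\ell\Lambda\Gamma D)^{1/4}}{\sqrt T}\Big).$$

The corollary follows from (4), since this $\eta$ gives $\Phi=\ell T/\eta$. At $\lambda=1$, its last term is $\tilde O(\ell^{1/4}\gamma_T^{3/4}/\sqrt T)$, while (1) retains $\gamma_T/\sqrt T$ for every $\eta$. For pools of $N\ge2$ candidates, one can take $\zeta_t=0$ and $\ell=\log N$. In the linear case, this specialisation recovers Jin's large-menu rate.

The learning cost in Theorem 1 cannot be improved in general, apart from logarithms.

**Theorem 2 (Matching lower bound).** *There are universal constants $c,C>0$ with the following property. Let $\mathcal X$ be the unit ball of $\mathbb R^d$, with the linear kernel and standard Gaussian noise. Put $\bar\eta=\eta/\log d$, and suppose that*
$$d\ge C,\qquad\bar\eta\ge C,\qquad T\ge C\max\{d^2,\,d^3/\bar\eta^4\}.$$
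*For every learner, there are a reward with $\|R\|\le1$ and a rule producing finitely supported reservoirs such that*
$$\mathbb E\,\mathcal K_T\ \ge\ \mathbb E\sum_{t=1}^T(\mathrm{Reg}_t-g_t)\ \ge\ c\min\big\{d\sqrt T,\ d(\bar\eta T)^{1/3},\ \bar\eta d^2\big\}.$$

For this kernel, $\gamma_T=O(d\log T)$. Also, any policy with $\mathrm{KL}(\pi_t\|p_t)>2\eta B$ is worse than $p_t$ in the objective (2), and $p_t$ has regularised regret at most $2B$. Thus Theorem 1 also yields a bound in expectation: take $\delta=1/T$ and switch permanently to $p_t$ before $\sum_t\eta^{-1}\mathrm{KL}(\pi_t\|p_t)$ would exceed $350\Psi+2BT$. By (2), no switch occurs on the good event, and always $\mathcal K_T\le350\Psi+4BT$. The two theorems therefore match up to logarithms.

The hard reservoirs put most of their mass on a design of known value and only rarely hide a better one. The learner must either pay for frequent checks or miss those designs for long periods.

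## 5 Related Work

### 5.1 Kernel Bandits and Tilted Sampling

The rate $\gamma_T\sqrt T$ comes from the analysis of GP-UCB (Srinivas et al., 2010; Chowdhury and Gopalan, 2017). Whitehouse et al. (2023) improve it by tuning $\lambda$, which Theorem 1 also permits. Kim et al. (2025) treat inexact acquisition maximisation and Bloor et al. (2026) treat Boltzmann sampling. Both retain the GP-UCB term. The rate $\sqrt{\gamma_TT}$ is available when the candidates are fixed in advance (Valko et al., 2013; Li and Scarlett, 2022), but the independence arguments behind it fail when the reservoir reads past rewards.

### 5.2 KL-Regularised Bandits

Zhao et al. (2025) bound the regularised regret of optimistic Gibbs sampling, obtaining $\tilde O(\eta d^2)$ for linear rewards. They consider independent contexts and a fixed reference policy. Their bound extends directly to our setting, and we claim no novelty for case (a). Ji et al. (2026) obtain a square-root and a logarithmic regime for multi-armed bandits. Our theorems show that adaptive references create a third regime between these, and that the factor $d^2$ is necessary at long horizons.

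### 5.3 Adaptive Action Sets

The closest work is Jin (2026). For menus of size $K\ge d$, it gives the rate $d^{3/4}\sqrt T\min\{\log K,d\}^{1/4}$, up to logarithms in $d$ and $T$. We borrow its plan of aggregating corrections to a shared ridge estimate, with a bonus that charges uncertainty to the designs actually played. Its corrections are finite sequences of repairs indexed by menu entries. Our Gaussian seeds and Lemma 1 remove the dependence on menus and on finite dimension.

Our lower bound uses Jin's blocks, Gaussian posterior, trace-precision budget and product of groups. Applied with uniform reservoirs, Jin's theorem stops growing at $\bar\eta d^{3/2}$, because every round then pays $\eta^{-1}\log K$ in reservoir gap. We pass this point by making the hidden designs rare and adding a safe option. The resulting trade-off resembles apple tasting (Helmbold et al., 2000).

Several other tools are established. Dyadic noise comes from private counting (Dwork et al., 2010; Chan et al., 2011), and shifted Gaussian comparators come from PAC-Bayesian margin bounds (Langford and Shawe-Taylor, 2002). The weight update follows Exp4 (Auer et al., 2002), with a leverage bonus of the kind used by Bartlett et al. (2008) and Zimmert and Lattimore (2022).

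## 6 Conclusion, Limitations, and Outlook

The worst-case cost of learning with an adaptive reservoir grows first as $\sqrt T$, then as $T^{1/3}$, and finally polylogarithmically. The LDM sampling rule attains each rate with an appropriate acquisition.

The result is statistical. Algorithm 1 needs exact integrals over seeds and reservoirs, and we give no polynomial-time implementation. We do not claim the cube-root rate for the UCB acquisition. The lower bound concerns the linear kernel, so particular smooth kernels may admit better rates, and it does not cover $\eta=o(\log d)$. An efficient version of Algorithm 1 is the main open problem.

## References

- Abbasi-Yadkori, Y. (2012). *Online Learning for Linearly Parametrized Control Problems.* PhD thesis, University of Alberta.
- Auer, P., Cesa-Bianchi, N., Freund, Y., Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
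- Bartlett, P., Dani, V., Hayes, T., Kakade, S., Rakhlin, A., Tewari, A. (2008). High-probability regret bounds for bandit online linear optimization. *COLT.*
- Bloor, M., Xu, L., Stojic, H., Picheny, V. (2026). B3O: Scalable Boltzmann batch Bayesian optimization. arXiv:2606.30228.
- Chan, T.-H. H., Shi, E., Song, D. (2011). Private and continual release of statistics. *ACM TISSEC.*
- Chowdhury, S. R., Gopalan, A. (2017). On kernelized multi-armed bandits. *ICML.*
- Dwork, C., Naor, M., Pitassi, T., Rothblum, G. (2010). Differential privacy under continual observation. *STOC.*
- Helmbold, D., Littlestone, N., Long, P. (2000). Apple tasting. *Information and Computation.*
- Ji, K., Zhao, Q., Zhao, H., Di, Q., Gu, Q. (2026). Near-optimal regret for KL-regularized multi-armed bandits. arXiv:2603.02155.
- Jin, T. (2026). Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
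- Kim, H., Liu, C., Chen, Y. (2025). Bayesian optimization with inexact acquisition: Is random grid search sufficient? *UAI.*
- Langford, J., Shawe-Taylor, J. (2002). PAC-Bayes and margins. *NeurIPS.*
- Li, Z., Scarlett, J. (2022). Gaussian process bandit optimization with few batches. *AISTATS.*
- Srinivas, N., Krause, A., Kakade, S., Seeger, M. (2010). Gaussian process optimization in the bandit setting. *ICML.*
- Valko, M., Korda, N., Munos, R., Flaounas, I., Cristianini, N. (2013). Finite-time analysis of kernelised contextual bandits. *UAI.*
- Whitehouse, J., Wu, Z. S., Ramdas, A. (2023). On the sublinear regret of GP-UCB. *NeurIPS.*
- Yu, Z., Song, Y., Yan, X., et al. (2026). Large Discovery Models: Empirically-grounded model-based open-ended search. arXiv:2608.15669.
- Zhao, H., Ye, C., Xiong, W., Gu, Q., Zhang, T. (2025). Logarithmic regret for online KL-regularized reinforcement learning. *ICML.*
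- Zimmert, J., Lattimore, T. (2022). Return of the bias: Almost minimax optimal high probability bounds for adversarial linear bandits. *COLT.*

## Appendix A: Notation

| Symbol | Meaning |
|---|---|
| $p_t,\ \pi_t,\ \pi_t^\star$ | Reservoir, learner's policy, tilt by the true reward |
| $F_t,\ g_t,\ \mathcal K_T$ | Optimal regularised value, reservoir gap, regularised regret |
| $\mu_t,\ s_t$ | Posterior mean, normalised posterior deviation |
| $Q,\ Q_t$ | Prior and reweighted laws of the seed |
| $\Gamma,\ \Lambda,\ D$ | Information-gain quantities defined in §4 |
| $H,\ \iota$ | Logarithmic factors |

## Appendix B: Detailed Proofs

We use the Donsker–Varadhan inequality,
$$\nu(f)\le\mathrm{KL}(\nu\|\pi)+\log\pi(e^f).\tag{DV}$$
We also use two elementary facts. First, $e^u\le1+u+u^2$ for $|u|\le1$. Second, a nonnegative variable with mean at most one exceeds $e^\iota$ with probability at most $e^{-\iota}$.

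### B.1 Proof of Lemma 1

Put $Z=\pi(e^U)$ and $K=\mathrm{KL}(\pi^U\|\pi)=\pi^U(U)-\log Z$. Both are finite almost surely. By (DV),
$$\pi^U(2U-2S)\le K+\log\pi(e^{2U-2S}).$$
Substitute $\pi^U(U)=K+\log Z$, and use $\log Z\ge\pi(U)$ and $\log y\le y-1$. This gives
$$K\le2\pi^U(S)+\pi\big(e^{2U-2S}-1-2U\big).$$
The last integrand has nonpositive mean at each $x$, because $\mathbb Ee^{2U(x)}\le e^{2S(x)}$. ∎

### B.2 Proof of Theorem 1

**Step 1: information-gain estimates.** The determinant identity gives $\sum_t\log(1+s_t^2(x_t))\le2\gamma_T(\lambda)$. Since $s_t\le1$, it follows that $\sum_ts_t^2(x_t)\le3\gamma_T(\lambda)$.

On $[0,1]$ we have $e^{-u}\le1-u/2$, so $\mathbb E_t\exp\{\pi_t(s_t^2)/2-s_t^2(x_t)\}\le1$. Hence, except with probability $e^{-\iota}$,
$$\sum_t\pi_t(s_t^2)\le6\gamma_T(\lambda)+2\iota\le6\Gamma.\tag{5}$$

Next, for any distribution $\pi$ and $\Sigma=\pi(\varphi\otimes\varphi)+T^{-1}\mathrm{Id}$,
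$$\pi\big(\|\varphi\|^2_{\Sigma^{-1}}\big)\le3D.\tag{6}$$
To see this, draw $x_1',\dots,x_T'$ independently from $\pi$ and form $V_t'$ from them with regulariser one. The map $V\mapsto\|f\|^2_{V^{-1}}$ is convex and decreasing, and $\mathbb EV_t'\preceq T\Sigma$. Thus $\mathbb E\|\varphi(x_t')\|^2_{(V_t')^{-1}}\ge T^{-1}\pi(\|\varphi\|^2_{\Sigma^{-1}})$. The left sides sum to at most $3\gamma_T(1)$, which proves (6).

**Step 2: cases (a) and (b).** The Hilbert-space self-normalised inequality (Abbasi-Yadkori, 2012; Whitehouse et al., 2023) gives, except with probability $e^{-\iota}$,
$$\Big\|\sum_{i<t}\epsilon_i\varphi(x_i)\Big\|^2_{V_t^{-1}}\le2\gamma_T(\lambda)+2\iota\qquad\text{for all }t\le T.$$
Consequently $|\mu_t-R|\le(\sqrt\lambda B+\sqrt{2\Gamma})s_t\le\sqrt{3\Lambda}\,s_t$.

In case (a), the function $u=\eta(a_t-R)$ therefore satisfies $0\le u\le2\eta\sqrt{3\Lambda}\,s_t$, and
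$$\mathrm{KL}(\pi_t\|\pi_t^\star)=\pi_t(u)+\log\pi_t(e^{-u})\le\pi_t(u-1+e^{-u})\le\pi_t\big(\min\{u,u^2/2\}\big).$$
By (5) and Cauchy–Schwarz, $\mathcal K_T\le\min\{9\sqrt{\Lambda\Gamma T},36\eta\Lambda\Gamma\}\le36\Psi$.

In case (b), identity (2) gives $\mathcal K_T=\sum_t(F_t-p_t(R))\le2BT\le2\Psi$.

Steps 3–5 treat case (c), in which $\Psi=\Phi$ and $\alpha B\le1$.

**Step 3: competing with every law of the seed.** Put $J_t(\omega)=\pi_t^\omega(R)+h_t(\omega)$. We claim that, except with probability $2e^{-\iota}$, all probability measures $\nu\ll Q$ simultaneously satisfy
$$\sum_t\big[\nu(J_t)-Q_t(J_t)\big]\le\frac{2\,\mathrm{KL}(\nu\|Q)+3\iota}{\alpha}+330\,\alpha B^2DT.\tag{7}$$

Fix $\omega$ and $t$. Let $y$ be $z_t(\omega)$ before clipping, and let $\tilde v$ be $v_t(\omega)$ before truncation at one. Since $\mathbb E[r_t^2\mid\mathcal F_t,x_t]\le2B^2$, we have $\mathbb E_ty^2\le\tilde v$. Since $\Sigma_t^{-1}\preceq T\,\mathrm{Id}$,
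$$|\mathbb E_ty-\alpha\pi_t^\omega(R)|=\frac\alpha T\big|\langle\pi_t^\omega(\varphi),\Sigma_t^{-1}R\rangle\big|\le\sqrt{\frac{\tilde v}{2T}}\le\frac{\tilde v}4+\frac1{2T}.$$
If $\tilde v\le1$, we combine this with $|y-z_t|\le y^2/4$. If $\tilde v>1$, we use $|z_t|\le1$ and $\alpha B\le1$. In both cases,
$$|\mathbb E_tz_t-\alpha\pi_t^\omega(R)|\le2v_t+\frac1{2T},\qquad\mathbb E_tz_t^2\le v_t.$$
It follows that
$$\mathbb E_te^{\pm z_t}\le1\pm\alpha\pi_t^\omega(R)+3v_t+\frac1{2T}.\tag{8}$$

Take the minus sign in (8) and iterate. For each $\omega$, the variable $\exp\{\alpha\sum_tJ_t-L_T-\frac12\}$ has mean at most one. Integrating over $Q$ shows that, except with probability $e^{-\iota}$,
$$\log Q\big(e^{\alpha\sum_tJ_t-L_T}\big)\le\iota+\tfrac12.\tag{9}$$

Now let $W_t=Q(e^{L_t})$. By the definition of $Q_t$ and Jensen's inequality,
$$\frac{W_t}{W_{t-1}}=\frac{Q_t(e^{z_t+3v_t})}{Q_t(e^{-\alpha h_t})}\le e^{\alpha Q_t(h_t)}\,Q_t(e^{z_t+3v_t}).$$
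Since $v_t\in[0,1]$, we have $e^{z_t+3v_t}\le e^{z_t}+e(e^3-1)v_t\le e^{z_t}+52v_t$. Also, $Q_t(v_t)\le6\alpha^2B^2D$ by Jensen's inequality and (6). The plus sign in (8) then gives
$$\mathbb E_t\frac{W_t}{W_{t-1}}\le\exp\Big\{\alpha Q_t(J_t)+330\alpha^2B^2D+\frac1{2T}\Big\}.$$
So, except with probability $e^{-\iota}$,
$$\log W_T\le\alpha\sum_tQ_t(J_t)+330\alpha^2B^2DT+\iota+\tfrac12.\tag{10}$$
By Cauchy–Schwarz, $2\log Q(e^{\frac\alpha2\sum_tJ_t})$ is at most the sum of the left sides of (9) and (10). Applying (DV) to $\frac\alpha2\sum_tJ_t$ proves (7).

**Step 4: a shift that cancels the surrogate's error.** Put $S_\circ=-\lambda R$, and $S_I=\sum_{t\in I}\epsilon_t\varphi(x_t)$ for each interval $I\in\mathcal I$. Then
$$\mu_t-R=V_t^{-1}\sum_{I\in\mathcal I_t}S_I.\tag{11}$$

Fix $I=(a,b]$ and condition on $\mathcal F_{a+1}$. For each fixed function $f$, the variable $\exp\sum_{t\in I}\{\epsilon_tf(x_t)-f(x_t)^2/2\}$ has conditional mean at most one. Average it over an independent centred Gaussian process $f$ with covariance $\langle\varphi(x),V_{a+1}^{-1}\varphi(x')\rangle$. The Gaussian integral equals
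$$M_I=\exp\Big\{\tfrac12\|S_I\|^2_{V_I^{-1}}\Big\}\prod_{t\in I}\big(1+s_t^2(x_t)\big)^{-1/2}.$$
Thus $\mathbb E[M_I\mid\mathcal F_{a+1}]\le1$.

Intervals of a given length are disjoint, so the product of their $M_I$ has mean at most one. Except with probability $e^{-\iota}$, their values $\|S_I\|^2_{V_I^{-1}}$ therefore sum to at most $2\Gamma$. There are at most $H-1$ lengths. Hence, except with probability $(H-1)e^{-\iota}$,
$$\sum_{I\in\mathcal I}\|S_I\|^2_{V_I^{-1}}\le\lambda B^2+2(H-1)\Gamma\le2H\Lambda.$$

Now fix the whole trajectory. Let $\nu$ be the translate of $Q$ that shifts each $\omega_I$ by the coordinates of $-\tau^{-1/2}V_I^{-1/2}S_I$. This choice is allowed because (7) holds for all $\nu$ at once. It satisfies $\mathrm{KL}(\nu\|Q)\le H\Lambda/\tau$.

By (3) and (11), the field $a_t^\omega-R$ is centred Gaussian under $\nu$. Since $V_I\preceq V_t$ for $I\in\mathcal I_t$, its variance at $x$ is
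$$\tau\sum_{I\in\mathcal I_t}\|V_t^{-1}\varphi(x)\|^2_{V_I}\le\tau Hs_t^2(x).$$

**Step 5: the regularised regret.** By (2),
$$J_t(\omega)=F_t+2\eta\tau H\,\pi_t^\omega(s_t^2)-\eta^{-1}\mathrm{KL}(\pi_t^\omega\|\pi_t^\star).$$
Apply Lemma 1 under $\nu$, with $\pi=\pi_t^\star$, $U=\eta(a_t^\omega-R)$ and $S=\eta^2\tau Hs_t^2$. It gives $\nu(J_t)\ge F_t$. Convexity of relative entropy gives
$$Q_t(J_t)\le F_t+2\eta\tau H\,\pi_t(s_t^2)-\eta^{-1}\mathrm{KL}(\pi_t\|\pi_t^\star).$$
Combining these bounds with (5) and (7),
$$\mathcal K_T\le12\eta\tau H\Gamma+\frac{2H\Lambda}{\tau\alpha}+\frac{3\iota}\alpha+330\alpha B^2DT=12\Phi+\frac{2\Phi}\iota+\frac{3\Phi^2}{\eta\Lambda\Gamma H^2}+330\Phi.$$
Since $\iota\ge1$ and $\Phi=\Psi\le\eta\Lambda\Gamma$, this is at most $350\Psi$.

**Step 6: the realised regret.** This step applies in all three cases. Put $X=\eta(F_t-R)$ and $b=1/(4+4\eta B)$. Then $|X|\le2\eta B$, $|bX|\le1$ and $\pi_t^\star(e^X)=1$.

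For $u\ge0$, integrating $\tanh u\ge u/(1+u)$ gives $\log\cosh u\ge u^2/(2+2u)$. Therefore
$$e^{(X+bX^2)/2}\le e^{X/2}\cosh(X/2)=\tfrac12(1+e^X).$$
By (DV), $\pi_t(X+bX^2)\le2\,\mathrm{KL}(\pi_t\|\pi_t^\star)$. Hence
$$\pi_t(e^{bX})\le1+b\,\pi_t(X+bX^2)\le\exp\{2b\,\mathrm{KL}(\pi_t\|\pi_t^\star)\}.$$
Iterating over $t$ shows that, except with probability $e^{-\iota}$,
$$\sum_t\big(F_t-R(x_t)\big)\le2\mathcal K_T+4(B+\eta^{-1})\iota.$$
Adding $\sum_tg_t$ proves the boxed bound. The total failure probability is at most $(H+3)e^{-\iota}\le\delta$. ∎

### B.3 A Family of Hard Reservoirs

Symbols introduced from here on are local to the lower bound. Define
$$Y=\sum_t\big(R^\star_{t,A}-R(x_t)\big),\qquad X=Y-\frac1\eta\sum_t\log\frac1{\kappa_t(0)}.$$
By (2) and (4), $\mathbb E\mathcal K_T\ge\mathbb E\sum_t(\mathrm{Reg}_t-g_t)\ge\mathbb EX$. It suffices to bound $\mathbb EX$ from below.

**Proposition 1.** *There is a universal $K_0$ with the following property. Let $K\ge K_0$ and $G\ge1$ be integers, and let $1/q\in\{2,\dots,K\}$, with either $G=1$ or $q=1/2$. Put $m=GK$ and $w=q/K$. Suppose that $2m+1\le d$ and $qT\ge32m^2$. For every learner, there is an instance with $\|R\|\le1$ and*
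$$\mathbb EX\ge\frac{w^{1/4}m\sqrt T}{2560}-\frac{5wmT\log K}{\eta}-1,$$
*provided that the right side is positive.*

**Proof.** Set
$$\sigma^2=\frac m{qT},\qquad\rho=\frac{(qK)^{-1/4}}{10},\qquad\Delta=\frac{\rho\sigma}4\sqrt{\frac KG},\qquad n=\Big\lfloor\frac G{4\rho^2\sigma^2}\Big\rfloor,\qquad J=\Big\lfloor\frac{qT}n\Big\rfloor.$$
Then $\sigma^2\le1/(32m)$ and $\rho\le1/10$. For $K_0\ge625$, the number $G/(4\rho^2\sigma^2)=25qT\sqrt{q/K}$ lies in $[1,qT]$. Hence
$$n\ge\frac G{8\rho^2\sigma^2},\qquad\frac{qT}2\le Jn\le qT.$$

Write designs as $x=(x^0,x')\in\mathbb R\times\mathbb R^{2m}$. Take
$$R(x)=G\Delta x^0+\langle\theta,x'\rangle,\qquad\theta\sim N(0,\sigma^2\mathrm{Id}).$$
We impose the norm constraint in Step 6. Time is divided into $J$ blocks of length $n/q$. Any leftover rounds use the reservoir $\delta_0$, which contributes nothing to $X$.

**Step 1: one block.** We disclose some extra information, which the learner may ignore. Let $\mathcal G_j$ contain its own random seed, its observations and all disclosures before block $j$. We show inductively that $\theta\mid\mathcal G_j\sim N(\bar\theta_j,P_j)$ for some $P_j\succ0$.

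Call block $j$ *open* if $\operatorname{tr}P_j^{-1}\le36m/\sigma^2$. Other blocks use the reservoir $\delta_0$. In an open block, let $W$ be spanned by the $m$ leading eigenvectors of $P_j$, and let $\Pi_W$ be the projection onto it. The trace condition implies $P_j\succeq(\sigma^2/36)\Pi_W$.

Given $\mathcal G_j$, consider the following independent variables:

- a uniformly random orthonormal basis $(u_{l,i})_{l\le G,\,i\le K}$ of $W$;
- a vector $\theta'\sim N(\bar\theta_j,P_j-\rho^2\sigma^2\Pi_W)$;
- for each *group* $l\le G$, a vector $\xi_l\sim N(0,\mathrm{Id}_K)$, a uniform index $I_l\in\{1,\dots,K\}$, and a *flag* $f_l\sim\mathrm{Bernoulli}(q)$.

Put $z_l=\xi_l$ if $f_l=0$, and $z_l=\|\xi_l\|e_{I_l}$ if $f_l=1$, where $(e_i)$ is the standard basis of $\mathbb R^K$. The vector $\sum z_{l,i}u_{l,i}$ is rotation invariant in $W$, and its squared norm is $\chi^2_m$. Its law is therefore $N(0,\Pi_W)$, so the right side of
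$$\theta=\theta'+\rho\sigma\sum_{l,i}z_{l,i}u_{l,i}\tag{12}$$
has law $N(\bar\theta_j,P_j)$. The reservoir rule, which knows $\theta$, draws the listed variables from their conditional law given (12). This produces the stated joint law.

Each group has a *safe* option $y_{l,0}=(1/G,0)$ and $K$ *risky* options $y_{l,i}=(0,u_{l,i}/\sqrt G)$. Throughout the block, $p_t$ is the law of $\sum_ly_{l,i_l}$. The indices $i_l$ are independent, equal to $0$ with probability $1-q$ and to each other value with probability $q/K$. All these designs lie in the unit ball.

We disclose the basis at the start of the block. At its end, we disclose the flags, together with $z_l$ for each flagged group. Given $\mathcal G_j$ and these disclosures, $\theta$ is Gaussian with covariance $P_j'=P_j-\rho^2\sigma^2\Pi'$, where $\Pi'$ projects onto the span of the flagged groups' basis vectors. Thus $P_j'\succeq(1-36\rho^2)P_j$, and $P_j'=P_j$ if no group is flagged.

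The learner's choices depend on $\theta$ only through the basis and the observations. So the posterior remains Gaussian, with
$$P_{j+1}^{-1}=(P_j')^{-1}+\sum_{t\in\text{block }j}x_t'(x_t')^\top.$$
This completes the induction.

Let $N_{j,l}$ count the risky choices in group $l$ during block $j$. Put $N=\sum_{j,l}N_{j,l}$, and let $M$ count the open blocks with at least one flag. Taking traces gives, for every $j$,
$$\operatorname{tr}P_j^{-1}\le(1-36\rho^2)^{-M}\big(2m/\sigma^2+N/G\big).\tag{13}$$

**Step 2: reward gaps.** In an open block, call group $l$ *regular* if
$$\max_i|\langle\theta',u_{l,i}\rangle|\le\frac{\rho\sigma\sqrt K}{16},\qquad\max_i|\xi_{l,i}|\le\frac{\sqrt K}{16},\qquad\|\xi_l\|\ge\frac{9\sqrt K}{16}.$$
Since $\theta'=\mathbb E[\theta\mid\mathcal G_j,\theta']$, we have $\mathbb E[\mathbf 1_{\rm open}\|\theta'\|^6]\le\mathbb E\|\theta\|^6\le15(2m\sigma^2)^3$. A uniform unit vector $u\in W$ satisfies $\mathbb E\langle v,u\rangle^6\le15\|v\|^6/m^3$ for each fixed $v$. Hence $\mathbb E[\mathbf 1_{\rm open}\langle\theta',u_{l,i}\rangle^6]\le1800\sigma^6$.

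Markov's inequality and the chi-squared lower tail now give
$$\mathbb P(\text{open and irregular})=O\big(K(\rho^2K)^{-3}+K^{-2}\big)=O\big(q^{3/2}K^{-1/2}+K^{-2}\big)\le q/8.\tag{14}$$
The last inequality holds for large $K_0$, because $q\ge1/K$. Drawing unused flags in the remaining blocks, we may regard this event as independent of $f_l$.

The safe option has value $\Delta$. By (12), in a regular unflagged group every risky option has value at most $\Delta/2$. In a regular flagged group, option $I_l$ has value at least $2\Delta$. Since the support is a product, $Y$ is a sum of nonnegative regrets, one for each block and group.

**Step 3: the blocks stay open.** Our aim is to show that $\mathbb EY\ge GqT\Delta/64$, so we may assume that $\mathbb EY\le GqT\Delta$. Each risky choice in a regular unflagged group costs at least $\Delta/2$. By (14),
$$\mathbb EN\le2\,\mathbb EY/\Delta+GT(q+q/8)\le4GqT.$$
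Also $\mathbb EM\le J\min\{1,Gq\}\le2qJ$, because $G=1$ or $q=1/2$. With probability at least $1/2$, we therefore have both $N\le16GqT$ and $M\le8qJ$. On this event,
$$36\rho^2M\le\frac{288\rho^2q^2T}n\le2304\rho^4qK<\frac12,\qquad\frac NG\le\frac{16m}{\sigma^2}.$$
The right side of (13) is then at most $36m/\sigma^2$. So each block is open with probability at least $1/2$.

**Step 4: the flags are hard to detect.** Fix an open block and a group $l$. Condition on $\mathcal G_j$, the basis, $\theta'$ and $(z_{l'})_{l'\ne l}$. This leaves the law of $(f_l,z_l)$ unchanged.

For $z\in\mathbb R^K$, let $\mathbb P_z$ be the law of the block's transcript when $z_l=z$, stopped at the $n$-th risky choice in group $l$. Let $n_i$ count the choices of option $i$ in this transcript. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_z)=\frac{\rho^2\sigma^2}{2G}\sum_{i=1}^Kz_i^2\,\mathbb E_0n_i,\qquad\sum_{i=1}^Kn_i\le n.$$
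For either value of the flag, $\mathbb E[z_{l,i}^2\mid f_l]=1$. The average divergence is therefore at most $\rho^2\sigma^2n/(2G)\le1/8$.

By Pinsker's and Jensen's inequalities, the transcript law under either flag is within total variation $1/4$ of $\mathbb P_0$. The stopped transcript determines whether $N_{j,l}\ge n$. Under our conditioning, it follows that
$$\mathbb P(N_{j,l}\ge n\mid f_l=0)+\mathbb P(N_{j,l}<n\mid f_l=1)\ge\tfrac12.\tag{15}$$

**Step 5: summing the regret.** A regular unflagged group with $N_{j,l}\ge n$ has regret at least $n\Delta/2$. A regular flagged group with $N_{j,l}<n$ has regret at least $(n/q-n)\Delta\ge n\Delta/(2q)$. The two flag values have probabilities $1-q\ge1/2$ and $q$.

By (14), (15) and Step 3, each block and group has expected regret at least
$$\frac{n\Delta}4\Big(\frac12\,\mathbb P(\text{open})-\frac{2q}8\Big)\ge\frac{n\Delta}{32}.$$
Summing over blocks and groups,
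$$\mathbb EY\ge\frac{GJn\Delta}{32}\ge\frac{GqT\Delta}{64}=\frac{w^{1/4}m\sqrt T}{2560}.$$

In a regular unflagged group, the best option has mass $1-q\ge e^{-2q}$. In any group, it has mass at least $q/K\ge K^{-2}$. Hence
$$\mathbb E\sum_t\log\frac1{\kappa_t(0)}\le GT\Big(2q+\frac{9q}8\cdot2\log K\Big)\le5wmT\log K.$$

**Step 6: the norm constraint.** We have $X\le2T\|R\|$ and $G\Delta=\rho\sigma\sqrt m/4\le1/2$. If $\|R\|>1$, then $\|\theta\|^2\ge3/4$. Using $\sigma^2\le1/(32m)$, in this case
$$\|R\|\le2\|\theta\|^2\le16\sigma^2e^{\|\theta\|^2/(8\sigma^2)}\le16\sigma^2e^{\|\theta\|^2/(4\sigma^2)-3m}.$$
Now $\mathbb Ee^{\|\theta\|^2/(4\sigma^2)}=2^m$ and $T\sigma^2=m/q\le m^2$. Therefore
$$\mathbb E\big[X\mathbf 1\{\|R\|>1\}\big]\le32m^2\,2^me^{-3m}\le1.$$
So $\mathbb E[X\mathbf 1\{\|R\|\le1\}]$ is at least the claimed bound. Since that bound is positive, some fixed $\theta$ with $\|R\|\le1$ attains it. ∎

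### B.4 Proof of Theorem 2

Choose a universal $c_1>0$ with $c_1\le1/(2K_0)$ and $5c_1^{3/4}\le1/5120$. Put $c_2=(c_1/18)^{3/2}$ and
$$\bar m=\Big\lfloor\frac{d-1}2\Big\rfloor,\qquad T_0=\min\{T,\lfloor c_2\bar\eta^2d^3\rfloor\},\qquad w_0=c_1\min\big\{1,(\bar\eta^2/T_0)^{2/3}\big\}.$$
For large $C$, we have $\bar m\ge\max\{d/3,K_0\}$ and $w_0\ge18/d^2\ge2/\bar m^2$. Choose the parameters as follows.

- If $w_0\ge1/(2\bar m)$, take $q=1/2$, $K=\lceil1/(2w_0)\rceil$ and $G=\lfloor\bar m/K\rfloor$.
- Otherwise, take $G=1$, $K=\bar m$ and $1/q=\lceil1/(w_0\bar m)\rceil$.

In both cases $K\ge K_0$, $2\le1/q\le K$, $w\in[w_0/2,w_0]$ and $d/6\le m\le\bar m$. Moreover $q\ge\min\{1/2,w_0d/6\}$, so
$$qT_0\ge\frac{c_1}6\min\big\{T_0,\ d(\bar\eta^4T_0)^{1/3}\big\}.$$
The hypotheses make $T_0/d^2$ and $\bar\eta^4T_0/d^3$ as large as required when $C$ is large. Hence $qT_0\ge8d^2\ge32m^2$.

Apply Proposition 1 to the first $T_0$ rounds, and use the reservoir $\delta_0$ afterwards. Since $\log K\le\log d$ and $w^{3/4}\le c_1^{3/4}\bar\eta/\sqrt{T_0}$, the second term in the proposition is at most half the first. For large $C$ and a universal $c_3>0$,
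$$\mathbb EX\ge\frac{w^{1/4}m\sqrt{T_0}}{5120}-1\ge c_3\min\big\{d\sqrt{T_0},\ d(\bar\eta T_0)^{1/3}\big\}.$$
If $T_0=T$, this proves the theorem. Otherwise $T_0$ has order $\bar\eta^2d^3$, and the last minimum has order $\bar\eta d^2$. ∎
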